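# A Short Convergence Proof for Differentially Private Decentralized SGD in Dynamic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm D-(DP)²SGD of Yuan, Zou, Li, Yan, and Yu trains a model over a changing network whose nodes exchange parameters masked by Laplace noise. Its original convergence analysis is long, mostly because it expands the iterates into products of mixing matrices. We replace that expansion by a one-line induction showing that the standard deviation of the local models never exceeds a fixed radius. The usual SGD descent step then gives the convergence theorem with all its constants, and with it the rate $O(1/\sqrt{Kn})$. The published bound is recovered verbatim under the noise variance used in the original analysis. When every coordinate receives its own Laplace variable, one term needs an extra factor of the dimension. We prove that version too and show that the factor is necessary.

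## 1. Introduction

In decentralized learning, $n$ nodes with private data cooperate to solve

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),$$

where only node $i$ has access to the possibly nonconvex loss $f_i$. Yuan et al. [1] proposed D-(DP)²SGD for networks whose links change and whose messages must be protected. Their main result [1, Theorem 5] bounds the mean squared gradient at the average model.

The difficult part is to control the disagreement between nodes. In [1] this is done by unrolling the iteration and estimating ten auxiliary expressions, including double sums over time. The resulting bound involves all earlier disagreements and gradients. It must then be summed, solved, and absorbed into the descent inequality.

Our proof needs none of these steps. We measure disagreement by a standard deviation, which is a seminorm. Mixing multiplies it by at most $\sqrt\rho$, and a gradient step adds at most $\gamma L$ times its value plus a constant. Noise adds a constant to its square. Hence a fixed radius is preserved as soon as $\sqrt\rho+\gamma L<1$. No lemma of [1] and no other convergence theorem is used.

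Section 2 discusses earlier proofs. Sections 3 and 4 give the model and the algorithm. The results are stated in Section 5 and proved in Section 6. Section 7 shows that two qualifications to the published statement cannot be avoided, and Section 8 concludes.

## 2. Related Work

*2.1. Analyses of Decentralized SGD.* Our descent step is the standard one. It is the argument of Ghadimi and Lan [2], applied to the network average as in Lian et al. [3], whose proof is the model for [1]. Mean-square contraction of random gossip goes back to Boyd et al. [4]. Disagreement bounds that are uniform in time appear, for deterministic gradients, in Yuan, Ling, and Yin [5].

The closest arguments to ours use a recursion for the squared disagreement. Koloskova et al. [6] do this for changing topologies. Li and Wai [7, Lemma 10] do it for a fixed matrix, but their rate divides the gradient variance by the square of the spectral gap, whereas the theorem of [1] requires the first power. Takezawa, Koloskova, and Stich [8] obtain sharper rates for a fixed matrix by using its whole spectrum.

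The usual recursive proof separates the mixing and gradient terms by Young's inequality with a tuned parameter. It then splits the gradient term again, restricts the step length to absorb the losses, and solves or sums the recursion. We keep its division into disagreement and descent, but add the contributions *before* squaring. No parameter has to be tuned, nothing has to be absorbed, and no recursion remains to be solved. Estimating unsquared distances is in the spirit of the contraction framework of Larsson and Michelusi [9], which treats strongly convex objectives. Here only the disagreement contracts, and the losses need not be convex.

*2.2. Private Decentralized Learning.* The privacy guarantee of [1] is an application of the Laplace mechanism [10]. Zhou et al. [11] analyze a different Laplace-perturbed method on time-varying directed graphs. Their disagreement bound depends on a clipping threshold, and it counts the noise variance once per coordinate, as in our case $\kappa=d$ below.

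## 3. System Model and Problem Description

Let $f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}F_i(x;\xi)$ and $f^*=\inf f>-\infty$. In round $k$, node $i$ holds a model $x_{k,i}$ and draws a sample $\xi_{k,i}\sim\mathcal D_i$ and a noise vector $\eta_{k,i}$. The current graph supplies a symmetric doubly stochastic matrix $W_k$, whose spectral norm is therefore one. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb E_k$ for expectation given everything before round $k$.

The assumptions are those of [1].

1. *Smoothness.* Each $\nabla f_i$ is $L$-Lipschitz.
2. *Unbiasedness.* $\mathbb E_\xi\nabla F_i(x;\xi)=\nabla f_i(x)$.
3. *Variance.* For all $x$ and $i$,
$$\mathbb E_\xi\|\nabla F_i(x;\xi)-\nabla f_i(x)\|^2\le\sigma^2,\qquad \frac1n\sum_{j=1}^n\|\nabla f_j(x)-\nabla f(x)\|^2\le\zeta^2 .$$
4. *Gradient bound.* $\|\nabla F_i(x;\xi)\|\le G$.
5. *Mixing.* For some $\rho\in[0,1)$, we have $\mathbb E_k\|W_ku\|^2\le\rho\|u\|^2$ for all $u\perp\mathbf 1_n$.
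6. *Fresh randomness.* Given the past, the matrix $W_k$, the $n$ samples, and the $n$ noise vectors of round $k$ are mutually independent.

Assumption 5 is the eigenvalue condition (25) of [1], written as a quadratic form. Assumption 6 spells out the independence implicit in that paper, used for example in its equations (27) and (57). Deterministic sequences of graphs are allowed.

## 4. Algorithm

Let $X_k$, $\eta_k$, $\partial F(X_k,\xi_k)$, and $\partial f(X_k)$ be the $d\times n$ matrices with $i$th columns $x_{k,i}$, $\eta_{k,i}$, $\nabla F_i(x_{k,i};\xi_{k,i})$, and $\nabla f_i(x_{k,i})$. Every node perturbs its model, averages with its neighbors, and takes a gradient step of length $\gamma>0$. In matrix form [1, (13)],

$$X_0=0,\qquad X_{k+1}=(X_k+\eta_k)W_k-\gamma\,\partial F(X_k,\xi_k).\tag{1}$$

In [1] an edge $ij$ has weight $1/\max\{\deg i,\deg j\}$, and the diagonal completes each row sum to one. Our proof does not depend on this choice.

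The noise is centered and has Laplace scale $\varsigma=\Delta/\varepsilon$, where $\Delta$ is the sensitivity of one update. Since $\|\cdot\|_1\le\sqrt d\,\|\cdot\|$, Assumption 4 gives

$$\Delta=\gamma\sup_{i,x,\xi,\xi'}\|\nabla F_i(x;\xi)-\nabla F_i(x;\xi')\|_1\le 2G\sqrt d\,\gamma .$$

The noise is read in two ways in [1]. The convergence analysis takes $\mathbb E\|\eta_{k,i}\|^2\le2\varsigma^2$ (proof of Lemma 10 there). The privacy analysis uses $d$ independent $\mathrm{Lap}(\varsigma)$ coordinates, for which the second moment is $2d\varsigma^2$. We cover both by requiring only

$$\mathbb E_k\eta_{k,i}=0,\qquad \mathbb E_k\|\eta_{k,i}\|^2\le\tau^2:=\frac{8\kappa G^2d\gamma^2}{\varepsilon^2}.\tag{2}$$

The first reading gives $\kappa=1$ and the second gives $\kappa=d$.

## 5. Main Results

For completeness we first record the standard privacy guarantee. Like the calculation in [1], it concerns a single message.

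**Proposition 1.** *Let the noise have independent $\mathrm{Lap}(\Delta/\varepsilon)$ coordinates. With the other inputs of round $k$ fixed, the message $x_{k+1,i}+\eta_{k+1,i}$ is $\varepsilon$-differentially private in $\xi_{k,i}$: replacing this sample changes the probability of any event by a factor of at most $e^\varepsilon$.*

To state the convergence theorem, put $\bar x_k=X_k\mathbf 1_n/n$, $g_k=\partial f(X_k)\mathbf 1_n/n$, $D=f(0)-f^*$, and

$$A_K=\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(\bar x_k)\|^2,\qquad H_K=\frac1K\sum_{k=0}^{K-1}\mathbb E\|g_k\|^2 .$$

**Theorem 2.** *Suppose that Assumptions 1–6 and (2) hold. Define*

$$B_2=1-\frac{36\gamma^2(n-1)L^2}{(1-\sqrt\rho)^2},\qquad B_1=\frac12-\frac{18\gamma^2(n-1)L^2}{(1-\sqrt\rho)^2B_2}.$$

*If $B_2>0$, then for every $K\ge1$,*

$$\begin{aligned}\frac{1-\gamma L}{2}H_K+B_1A_K\le{}&\frac{D}{\gamma K}+\frac{4\kappa(1+2L)G^2d\gamma}{\varepsilon^2}+\frac{\gamma L\sigma^2}{n}+\frac{24(n-1)L^2G^2\gamma^2}{\varepsilon^2(1-\sqrt\rho)^2B_2}\\&+\frac{2\gamma^2L^2(n-1)\sigma^2}{(1-\rho)B_2}+\frac{18\gamma^2(n-1)L^2\zeta^2}{(1-\sqrt\rho)^2B_2}.\end{aligned}\tag{3}$$

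For $\kappa=1$, this is exactly the inequality of [1, Theorem 5]. The condition $B_2>0$ is unstated there, but is used to pass from (62) to (63). Section 7 shows that this condition cannot be dropped, and that $\kappa=d$ cannot be replaced by $o(d)$ for coordinatewise noise.

**Corollary 3.** *Under Assumptions 1–6 and (2), let $\sigma>0$, $\gamma=1/(2L+\sigma\sqrt{K/n})$, and*

$$Q=\frac{12G^2}{\varepsilon^2(1-\sqrt\rho)^2}+\frac{\sigma^2}{1-\rho}+\frac{9\zeta^2}{(1-\sqrt\rho)^2}.$$

*Suppose that*

$$\frac{\kappa G^2}{\varepsilon^2}\le\frac{(D+L)\sigma^2}{4(1+2L)dn},\qquad K\ge\max\left\{\frac{16n^3(n-1)^2L^4Q^2}{\sigma^6(D+L)^2},\ \frac{144n(n-1)L^2}{\sigma^2(1-\sqrt\rho)^2}\right\}.$$

*Then*

$$A_K\le\frac{8LD}{K}+\frac{12(D+L)\sigma}{\sqrt{Kn}}.$$

For $\kappa=1$ this is [1, Corollary 6], except that the condition on $G/\varepsilon$ is printed there with $\sigma$ in place of $\sigma^2$. The substitution in [1, (68)] requires $\sigma^2$. The printed condition implies ours when $\sigma\ge1$, and we do not claim the printed version for $\sigma<1$.

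## 6. Result Analysis

### 6.1. Privacy Analysis

*Proof of Proposition 1.* The two samples give models $x,x'$ with $\|x-x'\|_1\le\Delta$. At any point $y$, the ratio of the two message densities is $\exp\big((\|y-x'\|_1-\|y-x\|_1)/\varsigma\big)\le e^{\Delta/\varsigma}=e^\varepsilon$. ∎

### 6.2. Convergence Rate Analysis

Collect both sources of noise in one matrix, so that (1) becomes

$$X_{k+1}=X_kW_k-\gamma\,\partial f(X_k)+N_k,\qquad N_k=\eta_kW_k-\gamma\big(\partial F(X_k,\xi_k)-\partial f(X_k)\big).$$

Given the past and $W_k$, the $2n$ columns of $\eta_k$ and $\partial F-\partial f$ are independent and centered. Thus $N_k$ is centered under this conditioning. Since $\|\eta_kW_k\|_F\le\|\eta_k\|_F$ and $W_k\mathbf 1_n=\mathbf 1_n$, adding variances gives

$$\frac1n\mathbb E\|N_k\|_F^2\le v,\qquad \mathbb E\Big\|\frac{N_k\mathbf 1_n}{n}\Big\|^2\le\frac vn,\qquad\text{where } v=\tau^2+\gamma^2\sigma^2.\tag{4}$$

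The iterates are square integrable, so all expectations below are finite.

For a random matrix $Y$ with columns $y_1,\dots,y_n$ and column average $\bar y$, define its *spread* by

$$[Y]=\Big(\frac1n\sum_{i=1}^n\mathbb E\|y_i-\bar y\|^2\Big)^{1/2}.$$

This is the normalized $L^2$ norm of an orthogonal projection of $Y$. It therefore obeys the triangle inequality and satisfies $[Y]^2\le\frac1n\mathbb E\|Y\|_F^2$.

**Lemma 4.** *If $\delta:=1-\sqrt\rho-\gamma L>0$, then for all $k$,*

$$[X_k]^2\le R^2:=\frac{\gamma^2\zeta^2}{\delta^2}+\frac v\delta .$$

*Proof.* Let $\bar X_k=\bar x_k\mathbf 1_n^T$. Subtracting the column average from $X_kW_k$ leaves $(X_k-\bar X_k)W_k$, and the rows of $X_k-\bar X_k$ are orthogonal to $\mathbf 1_n$. So Assumption 5 gives $[X_kW_k]\le\sqrt\rho\,[X_k]$. Assumptions 1 and 3 give

$$[\partial f(X_k)]\le[\partial f(X_k)-\partial f(\bar X_k)]+[\partial f(\bar X_k)]\le L[X_k]+\zeta .$$

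Now $[X_0]=0$, and if $[X_k]\le R$, then

$$[X_{k+1}]^2=[X_kW_k-\gamma\,\partial f(X_k)]^2+[N_k]^2\le\big((1-\delta)R+\gamma\zeta\big)^2+v\le(1-\delta)R^2+\frac{\gamma^2\zeta^2}{\delta}+v=R^2 .$$

The first equality holds because $N_k$ is conditionally centered. The last inequality is convexity of the square at the points $R$ and $\gamma\zeta/\delta$, with weights $1-\delta$ and $\delta$. ∎

*Proof of Theorem 2.* If $n=1$, the spread is zero and we set $R=0$. If $n\ge2$, then $B_2>0$ forces $\gamma L<(1-\sqrt\rho)/6$. Hence

$$\delta\ge\frac{1-\sqrt\rho}{2}\ge\max\Big\{\gamma L,\ \frac{1-\rho}{4}\Big\},\tag{5}$$

and Lemma 4 applies. In both cases, Jensen's inequality and Assumption 1 give $\mathbb E\|\nabla f(\bar x_k)-g_k\|^2\le L^2[X_k]^2\le L^2R^2$.

The average model satisfies $\bar x_{k+1}=\bar x_k-\gamma g_k+N_k\mathbf 1_n/n$. By smoothness, (4), and the identity $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$,

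$$\begin{aligned}\mathbb Ef(\bar x_{k+1})-\mathbb Ef(\bar x_k)&\le-\gamma\,\mathbb E\langle\nabla f(\bar x_k),g_k\rangle+\frac L2\Big(\gamma^2\mathbb E\|g_k\|^2+\frac vn\Big)\\&\le-\frac\gamma2\mathbb E\|\nabla f(\bar x_k)\|^2-\frac{\gamma(1-\gamma L)}2\mathbb E\|g_k\|^2+\frac{\gamma L^2R^2}2+\frac{Lv}{2n}.\end{aligned}$$

Summing over $k<K$ and dividing by $\gamma K$ yields

$$\frac{1-\gamma L}2H_K+\frac12A_K\le\frac D{\gamma K}+\frac{Lv}{2\gamma n}+\frac{L^2R^2}2.\tag{6}$$

It remains to compare constants. We have $B_1\le\frac12$. By (2) and (4),

$$\frac{Lv}{2\gamma n}\le\frac{4\kappa LG^2d\gamma}{\varepsilon^2}+\frac{\gamma L\sigma^2}{2n},$$

which settles the case $n=1$. For $n\ge2$, (5) also gives

$$\frac{L^2R^2}2=\frac{L^2\tau^2}{2\delta}+\frac{\gamma^2L^2\sigma^2}{2\delta}+\frac{\gamma^2L^2\zeta^2}{2\delta^2}\le\frac{4\kappa LG^2d\gamma}{\varepsilon^2}+\frac{2\gamma^2L^2\sigma^2}{1-\rho}+\frac{2\gamma^2L^2\zeta^2}{(1-\sqrt\rho)^2}.$$

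Since $8L\le4(1+2L)$ and $(n-1)/B_2\ge1$, inequality (3) follows. ∎

The intermediate bound (6) is stronger than the theorem. It holds whenever $\gamma L<1-\sqrt\rho$, and its network term has no factor $n-1$. The fourth term on the right of (3) was never needed.

*Proof of Corollary 3.* We have $\gamma L\le\frac12$, so the term in $H_K$ may be dropped. Also $\gamma\le\sqrt{n/K}/\sigma$, so the second lower bound on $K$ gives $B_2\ge\frac34$ and $B_1\ge\frac14$.

Put $T=(D+L)\sigma/\sqrt{Kn}$. On the right of (3), the first and third terms total at most $2LD/K+T$. The second is at most $(D+L)\sigma^2\gamma/n\le T$. The remaining three total

$$\frac{2(n-1)L^2\gamma^2Q}{B_2}\le\frac{4n(n-1)L^2Q}{\sigma^2K}\le T,$$

by the first lower bound on $K$. Thus $A_K/4\le2LD/K+3T$. ∎

## 7. Examples

These examples play no part in the proof. They show that the two qualifications in Theorem 2 are necessary. Both use a fixed triangle with the weights of [1], so that $n=3$ and $\rho=\frac14$.

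*7.1. Role of the Step Length.* Take $F_i\equiv0$, for which $L=G=\sigma=\zeta=1$ are valid constants. The left side of (3) is zero. As $\gamma$ decreases to $288^{-1/2}$, the quantity $B_2=1-288\gamma^2$ tends to zero from below, and the right side tends to $-\infty$. So (3) can fail when $B_2<0$.

*7.2. Role of the Dimension.* Let $d$ be even, let $\xi$ be uniform on $\{\pm\mathbf 1_d/\sqrt d\}$, and take

$$F_i(x;\xi)=\sqrt{1+\|x\|^2}+\langle\xi,x\rangle,\qquad \varepsilon=\tfrac12,\qquad\gamma=d^{-2},\qquad K=d^2 .$$

Then $L=\sigma=1$, $G=2$, $\zeta=D=0$, and $\Delta=2\gamma\sqrt d$. Use independent $\mathrm{Lap}(\Delta/\varepsilon)$ coordinates. As $d\to\infty$, we have $B_2\to1$ and $B_1\to\frac12$. If $\kappa$ in (3) is replaced by a number $c_d$, the right side becomes $192c_d/d+O(d^{-2})$.

To bound the left side from below, put $t=k/K$ and $S_k=\sum_{s<k}\eta_s\mathbf 1_3/3$. By (1) and the gradient bound,

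$$\|\bar x_k\|\ge\|S_k\|-2t,\qquad \mathbb E\|S_k\|^2=\frac{32t}3 .$$

The coordinates of $S_k$ are independent and identically distributed. Each is a sum of independent centered Laplace variables, so its fourth moment is at most six times its squared variance. Therefore $\operatorname{Var}\|S_k\|^2\le5(\mathbb E\|S_k\|^2)^2/d$. Chebyshev's inequality gives $\|S_k\|^2\ge9t$ with probability at least $1-205/d$.

On this event, for $\frac14\le t\le1$, we have $\|\bar x_k\|\ge3\sqrt t-2t\ge1$, and hence

$$\|\nabla f(\bar x_k)\|^2=\frac{\|\bar x_k\|^2}{1+\|\bar x_k\|^2}\ge\frac12 .$$

It follows that $A_K\ge\frac38(1-205/d)$, so the left side of (3) has lower limit at least $\frac3{16}$. The inequality therefore fails for large $d$ whenever $c_d=o(d)$. In particular, the printed value $c_d=1$ is false for coordinatewise noise, and the factor $\kappa=d$ in Theorem 2 has the right order.

## 8. Conclusion

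The convergence theorem for D-(DP)²SGD follows from one invariant, $[X_k]\le R$, and the standard descent step. The argument uses only the mean and second moment of the privacy noise. It also allows longer steps, removes a factor $n-1$ from the network terms, and gives the correct dimension factor for coordinatewise Laplace noise.
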